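# The Optimal Dimension for $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to speed up $k$-means is to project the data to a few dimensions and cluster there. Charikar, Henzinger, Hu, Vötsch and Waingarten showed that a single random direction loses only a factor $O(k^4)$. We determine how many directions are needed to preserve the cost of every clustering within $1\pm\varepsilon$. Two bounds were known: $\lceil k/\varepsilon\rceil$ from principal components, and $O(\varepsilon^{-2}\log(k/\varepsilon))$ from random projections. Both can be beaten at once, by a polynomial factor. For all $k\ge3$ and $\varepsilon\le 1/2$, the optimal dimension for linear maps is
$$\Theta\left(\min\left\{\frac{\sqrt{k\log k}}{\varepsilon},\ \frac{\log k}{\varepsilon^2}\right\}\right),$$
and a simple two-pass algorithm attains it. The new bound $\sqrt{k\log k}/\varepsilon$ is optimal even among nonlinear, data-dependent maps whenever $k\log k\le\varepsilon^{-2}$. We also show that no choice of direction improves the factor $k^4$ in one dimension.

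## 1 Introduction

The $k$-means problem asks for a partition of $n$ points in $\mathbb R^d$ into $k$ clusters that minimizes the sum of squared distances to the cluster means. Its usual algorithms pay a factor $d$ for every distance they compute, and $d$ is often very large. It is therefore common to map the points to $\mathbb R^t$, with $t$ independent of $n$ and $d$, and to cluster the images.

The standard requirement is that the map preserve the cost of *every* partition within $1\pm\varepsilon$. Any algorithm can then be run on the images, including algorithms that constrain the sizes or composition of the clusters. This leads to a basic question:

> How many dimensions does $k$-means need?

Three kinds of projection have been studied.

**A. One random direction.** Charikar et al. [CHHVW23] build their algorithm PRONE on a projection to a line. **Plus:** The projection takes time $O(\mathsf{nnz}(X))$, the number of nonzero entries of the data. **Minus:** The approximation ratio is multiplied by $O(k^4)$. They ask whether other projections to constant dimension can do better.

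**B. Principal components.** Following [DFKVV04, FSS20], Cohen et al. [CEMMP15] showed that the top $\lceil k/\varepsilon\rceil$ singular directions suffice, if a fixed number is added to all costs. **Plus:** The dependence on $1/\varepsilon$ is linear. **Minus:** So is the dependence on $k$, and their analysis of this projection is tight.

**C. Many random directions.** Following [BZMD15, CEMMP15], and in parallel with [BBCGS19], Makarychev, Makarychev and Razenshteyn [MMR19] showed that $O(\varepsilon^{-2}\log(k/\varepsilon))$ Gaussian directions suffice. **Plus:** The dependence on $k$ is logarithmic. **Minus:** A linear map chosen without seeing the data needs $\Omega(\varepsilon^{-2})$ dimensions even for one distance [KMN11].

The lower bound for the Johnson–Lindenstrauss lemma [LN17] shows that C is optimal when $k\ge\varepsilon^{-2.01}$. For $\varepsilon=0.01$, this means more than ten thousand clusters. To our knowledge, the optimal dimension for smaller $k$ was not known, and no method improved on the better of B and C.

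**Theoretical Results.** We determine the optimal dimension for linear maps up to a constant factor.

- **A smaller dimension.** A linear map to $O(\sqrt{k\log k}/\varepsilon)$ dimensions preserves all costs. When $k=1/\varepsilon$, for example, the dimension drops from $k^2$ to $O(k^{3/2}\sqrt{\log k})$.
- **A sharp bound for random projections.** Gaussian maps need only $O(\varepsilon^{-2}\log k)$ dimensions. This removes the $\log(1/\varepsilon)$ term from [MMR19] for $k$-means.
- **Matching lower bounds.** The smaller of these two bounds is optimal for linear maps, for all $k\geq 3$ and $\varepsilon\le 1/2$. It is optimal for arbitrary maps except in a window around $k=\varepsilon^{-2}$, where a logarithmic gap remains.
- **Constant dimension.** For fixed $t$, the best linear map to $\mathbb R^t$ loses a factor $\Theta(k^{4/t})$ in the worst case. Thus the projection lemma of [CHHVW23] cannot be improved by choosing the direction from the data.

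In terms of the dimension, the best error decreases as $\sqrt{(\log k)/t}$ until $t$ reaches $k$, and as $\sqrt{k\log k}/t$ afterwards.

**Related Work.** Random projections for other objectives are studied in [MMR19, CW25], and more recently for discrete centers [JKSSY26] and min-sum clustering [DK26]. Coresets reduce the number of points instead of the dimension, and their size also has two regimes, one involving $\sqrt k$ [CLSSS22]. For almost-linear-time clustering algorithms, see [JJLL25].

Our proofs use several earlier ideas.

- Writing each point as its optimal center plus a residual comes from [CEMMP15], and is also the basis of [CHHVW23].
- Treating a low-rank part exactly and sketching the rest is how Hutch++ [MMMW21] improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for trace estimation.
- Narayanan and Nelson [NN19] use Gaussian width to control projections of convex combinations.
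- Hard instances made of basis vectors and spread-out vectors appear in [LN16, LN17].
- Counting sign patterns of low-rank matrices goes back to [AFR85], and Lemma 5.5 is a weak form of an inequality of Montgomery-Smith [M90].

## 2 Overview of the Algorithm and Proof Techniques

We identify a dataset $x_1,\dots,x_n\in\mathbb R^d$ with the $n\times d$ matrix $X$. A *$k$-partition* $\mathcal P$ divides the points into at most $k$ clusters. Its $k$-means cost is $\mathrm{cost}(X,\mathcal P)$, and the least such cost is $\mathrm{opt}(X)$. Throughout, $k\ge3$, $0<\varepsilon\le1/2$, and logarithms are natural. A *Gaussian map* to $\mathbb R^t$ is a $t\times d$ matrix with independent $\mathcal N(0,1/t)$ entries.

Given $X$ and an integer $m\ge2k$, the algorithm does the following.

1. Sample $g_1,\dots,g_{2m}\sim\mathcal N(0,I_n)$. Compute a matrix $U$ whose columns are an orthonormal basis for the span of $X^\top g_1,\dots,X^\top g_{2m}$.
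2. Sample an independent Gaussian map $G$ to $\mathbb R^m$.
3. Map each point $x$ to $\Pi(x)=\big(U^\top x,\ G(x-UU^\top x)\big)$, which has at most $3m$ coordinates.

This takes two passes over $X$ and $O(m(\mathsf{nnz}(X)+n)+dm^2)$ arithmetic operations. Up to centering and scaling, the directions in Step 1 are those of the "covariance" variant that [CHHVW23] test experimentally. The directions in Step 2 are those of their standard variant.

Call a map $f:\mathbb R^d\to\mathbb R^t$ a *$(k,\varepsilon)$-reduction of $X$* if there is a number $\Delta\ge0$ such that every $k$-partition satisfies
$$\big|\mathrm{cost}(f(X),\mathcal P)+\Delta-\mathrm{cost}(X,\mathcal P)\big|\le\varepsilon\cdot\mathrm{cost}(X,\mathcal P).$$
Our lower bounds allow the offset $\Delta$, and our upper bounds do not need it. Let $t_{\rm all}(k,\varepsilon)$ be the least $t\geq1$ such that every dataset has a $(k,\varepsilon)$-reduction to $\mathbb R^t$. Define $t_{\rm lin}(k,\varepsilon)$ in the same way with $f$ linear. In both cases $f$ may depend on $X$.

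**Theorem 2.1.** $\displaystyle t_{\rm lin}(k,\varepsilon)=\Theta\left(\min\left\{\frac{\sqrt{k\log k}}{\varepsilon},\frac{\log k}{\varepsilon^2}\right\}\right)$.

**Theorem 2.2.** $\displaystyle t_{\rm all}(k,\varepsilon)=\Omega\left(\min\left\{\frac{\sqrt{k\log k}}{\varepsilon},\frac1{\varepsilon^2}\right\}\right)$. *Moreover, $t_{\rm all}=\Theta(t_{\rm lin})$ if $k\log k\le\varepsilon^{-2}$ or $k\ge\varepsilon^{-2.01}$.*

The upper bound comes from the next two theorems.

**Theorem 2.3.** *With probability at least $0.9$, the map $\Pi$ above satisfies, for every $k$-partition,*
$$\big|\mathrm{cost}(\Pi(X),\mathcal P)-\mathrm{cost}(X,\mathcal P)\big|\le O\left(\frac{\sqrt{k\log k}}{m}\right)\mathrm{opt}(X).$$

**Theorem 2.4.** *Let $G$ be a Gaussian map to $\mathbb R^t$, where $t\ge\log k$. With probability at least $0.9$, every $k$-partition satisfies*
$$\big|\mathrm{cost}(XG^\top,\mathcal P)-\mathrm{cost}(X,\mathcal P)\big|\le O\left(\sqrt{\frac{\log k}{t}}\right)\mathrm{cost}(X,\mathcal P).$$

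For constant dimension we use the weaker guarantee of [CHHVW23]. A map $f$ has *loss at most $\mathsf D$* on $X$ if, for all $\rho\ge1$, every $\rho$-approximate $k$-partition of $f(X)$ is $\mathsf D\rho$-approximate for $X$.

**Theorem 2.5.** *Fix $t\ge1$. A Gaussian map to $\mathbb R^t$ has loss $O(k^{4/t})$ with probability at least $0.9$. For every large enough $k$, there is a dataset on which every linear map to $\mathbb R^t$ has loss $\Omega_t(k^{4/t})$.*

### 2.1 Why the Two Kinds of Direction Help Each Other

The cost of a partition is the total squared norm $F$ of the points, minus the part $B$ explained by the cluster means. Our main lemma says that a Gaussian map to $\mathbb R^m$ changes $\sqrt B$ by $O(\sqrt{F\log k/m})$, for all partitions at once. Thus $B$ itself changes by about $\sqrt{BF\log k/m}$, so random projection is more accurate on data that no partition explains well.

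Step 1 produces such data. After the span of $U$ is removed, we have $F=O(\mathrm{opt})$, and no direction carries more than $O(\mathrm{opt}/m)$. Hence $B=O(k\cdot\mathrm{opt}/m)$ for every partition. Each of the two steps contributes a factor $m^{-1/2}$ to the error.

### 2.2 Lower Bounds from Swapping Half-Clusters

By comparing two partitions that pair up the same half-clusters in different ways, we show that a reduction must preserve sums of inner products between means. Our hard instance consists of $D$ basis vectors, $D$ normalized random sign vectors, and their negatives. Every map to dimension $D/200$ gets a quarter of the inner products between the two families wrong by $D^{-1/2}$.

A single such error hardly affects the cost. We select $\Theta(k)$ disjoint groups in which the errors line up. Each group uses only a $\Theta(1/k)$ fraction of the sign vectors, so it can be chosen from the tail of the error distribution. This supplies the factor $\sqrt{\log k}$.

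## 3 Preliminaries

Repeated vectors count as different data points. We write $\mu_X(S)$ for the mean of the rows of $X$ indexed by $S$, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

For a $k$-partition $\mathcal P$, let $P$ be the $n\times n$ matrix that replaces each row by the mean of its cluster. It is an orthogonal projection of rank at most $k$, and
$$\mathrm{cost}(X,\mathcal P)=\|(I-P)X\|_F^2=\|X\|_F^2-\sum_{S\in\mathcal P}|S|\,\|\mu_X(S)\|^2=\sum_{S\in\mathcal P}\frac1{2|S|}\sum_{i,j\in S}\|x_i-x_j\|^2.\tag{1}$$
In particular, $\sqrt{\mathrm{cost}(\cdot,\mathcal P)}$ is a seminorm bounded by $\|\cdot\|_F$.

### 3.1 Known Results

**Theorem 3.1** ([LMPV17]). *Let $G$ be a Gaussian map to $\mathbb R^t$, let $g\sim\mathcal N(0,I_d)$, and let $T\subset\mathbb R^d$ be finite. For an absolute constant $C$,*
$$\mathbb E\max_{v\in T}\big|\|Gv\|-\|v\|\big|\le\frac C{\sqrt t}\,\mathbb E\max_{v\in T}|\langle g,v\rangle|.$$

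**Theorem 3.2** ([HMT11, Theorems 10.5 and 10.6]). *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and put $\tau_j^2=\sum_{i>j}\sigma_i^2$. For $m\ge2$ and $U$ as in Step 1, the matrix $R=X(I-UU^\top)$ satisfies*
$$\mathbb E\|R\|_F\le\sqrt3\,\tau_m,\qquad \mathbb E\|R\|_{\rm op}\le(1+\sqrt2)\,\sigma_{m+1}+e\sqrt{2/m}\;\tau_m.$$

The cited statements assume $2m\le\min\{n,d\}$. Otherwise $R=0$ almost surely.

**Theorem 3.3** (Warren; see [A95, Section 5]). *If $N\ge v$, then any $N$ real polynomials of degree at most two in $v$ variables have at most $(16eN/v)^v$ sign patterns in $\{-1,0,1\}^N$.*

**Theorem 3.4** ([LN17]). *If $k^{-0.4999}<\varepsilon<1$, there are $k$ points in $\mathbb R^k$ such that any map to $\mathbb R^t$ preserving their squared distances within $1\pm\varepsilon$ has $t=\Omega(\varepsilon^{-2}\log k)$.*

### 3.2 A Lemma on Gaussian Maps

**Lemma 3.5.** *Let $G$ be a Gaussian map to $\mathbb R^t$, and put $H=G^\top G-I$.*

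1. *For a fixed matrix $R$, the variable $\|RG^\top\|_F^2$ has mean $\|R\|_F^2$ and variance at most $2\|R\|_{\rm op}^2\|R\|_F^2/t$.*
2. *If $t\ge\log k$, then for any fixed list of at most $k^2$ pairs of unit vectors $(u,v)$, we have $\mathbb E\max(u^\top Hv)^2=O(\log k/t)$.*

*Proof.* The first variable is an average of $t$ independent copies of $g^\top R^\top Rg$. Each has mean $\|R\|_F^2$ and variance $2\|R^\top R\|_F^2\le 2\|R\|_{\rm op}^2\|R\|_F^2$.

For the second part, the standard chi-square tail bound applied to $u+v$ and $u-v$ gives
$$\Pr\big[|u^\top Hv|>2\sqrt{y/t}+2y/t\big]\le4e^{-y}.$$
A union bound and integration give $O(\log k/t+\log^2k/t^2)$. ∎

## 4 Cost Guarantees from Projections

Theorems 2.3 and 2.4 both follow from one lemma.

**Lemma 4.1 (Projecting a residual).** *Fix $R\in\mathbb R^{n\times d}$. Let $G$ be a Gaussian map to $\mathbb R^t$, and put $\eta=\sqrt{\log k/t}$. With probability at least $0.96$, every $k$-partition satisfies*
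$$\big|\mathrm{cost}(RG^\top,\mathcal P)-\mathrm{cost}(R,\mathcal P)\big|=O\Big(\eta\|R\|_F\min\big\{\|R\|_F,\sqrt k\,\|R\|_{\rm op}\big\}+\eta^2\|R\|_F^2\Big).$$

*Proof of Theorem 2.3 assuming Lemma 4.1.* Write $\mathrm{opt}=\mathrm{opt}(X)$. Since $PX$ has rank at most $k$ for every $k$-partition, we have $\tau_m^2\le\tau_k^2\le\mathrm{opt}$. Since $m\ge2k$,
$$\sigma_{m+1}^2\le\frac{\tau_k^2}{m+1-k}\le\frac{2\,\mathrm{opt}}m.$$
Let $R=X(I-UU^\top)$. By Theorem 3.2 and Markov's inequality, with probability at least $0.94$,
$$\|R\|_F=O(\sqrt{\mathrm{opt}}),\qquad\|R\|_{\rm op}=O\big(\sqrt{\mathrm{opt}/m}\big).$$
Costs add over orthogonal subspaces, so
$$\begin{aligned}\mathrm{cost}(X,\mathcal P)&=\mathrm{cost}(XU,\mathcal P)+\mathrm{cost}(R,\mathcal P),\\ \mathrm{cost}(\Pi(X),\mathcal P)&=\mathrm{cost}(XU,\mathcal P)+\mathrm{cost}(RG^\top,\mathcal P).\end{aligned}$$
The map $G$ is independent of $R$. Lemma 4.1 with $t=m$ bounds the difference of these costs by
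$$O\left(\sqrt{\frac{\log k}m}\sqrt{\frac km}+\frac{\log k}m\right)\mathrm{opt}=O\left(\frac{\sqrt{k\log k}}m\right)\mathrm{opt}.$$
The total failure probability is at most $0.1$. ∎

*Proof of Theorem 2.4 assuming Lemma 4.1.* Write $X=Z+R$, where row $z_i$ is the mean of the cluster of $x_i$ in a fixed optimal partition. Then $\|R\|_F^2=\mathrm{opt}(X)$. For every $k$-partition,
$$\sqrt{\mathrm{cost}(Z,\mathcal P)}\le\sqrt{\mathrm{cost}(X,\mathcal P)}+\|R\|_F\le2\sqrt{\mathrm{cost}(X,\mathcal P)}.\tag{2}$$

Let $\mathcal U$ consist of the nonzero differences $z_i-z_j$, scaled to unit length. It has at most $k^2$ elements. With $H=G^\top G-I$, define
$$\xi_0=\max_{u\in\mathcal U}|u^\top Hu|,\qquad\xi_i=\max_{u\in\mathcal U}|u^\top Hr_i|\quad(1\le i\le n),$$
where an empty maximum is zero. Put $\eta=\sqrt{\log k/t}\le1$. By Lemma 3.5 and Markov's inequality, with probability at least $0.94$,
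$$\xi_0=O(\eta),\qquad\sum_{i=1}^n\xi_i^2=O(\eta^2)\,\mathrm{opt}(X).\tag{3}$$

Assume (3) and the conclusion of Lemma 4.1. For any $k$-partition, the change in cost is
$$\mathrm{tr}\big((I-P)ZHZ^\top\big)+2\,\mathrm{tr}\big((I-P)ZHR^\top\big)+\mathrm{tr}\big((I-P)RHR^\top\big).$$
By the last formula in (1), the first term is at most $\xi_0\,\mathrm{cost}(Z,\mathcal P)$ in absolute value. By Lemma 4.1, the third is $O(\eta)\,\mathrm{opt}(X)$ in absolute value. For the second, Cauchy–Schwarz gives
$$\begin{aligned}\Big|\sum_{S\in\mathcal P}\frac1{|S|}\sum_{i,j\in S}(z_i-z_j)^\top Hr_i\Big|&\le\sum_{S\in\mathcal P}\frac1{|S|}\sum_{i,j\in S}\|z_i-z_j\|\,\xi_i\\&\le\sqrt{2\,\mathrm{cost}(Z,\mathcal P)}\,\Big(\sum_{i=1}^n\xi_i^2\Big)^{1/2}.\end{aligned}$$
By (2) and (3), all three terms are $O(\eta)\,\mathrm{cost}(X,\mathcal P)$. ∎

### 4.1 Proof of Lemma 4.1

There are exponentially many possible clusters, so a union bound is of no use. We instead rescale their means so that the whole collection has Gaussian width $O(\sqrt{\log k})$.

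**Lemma 4.2 (Cluster means).** *Let $E=\max_{\mathcal P}\big|\|PRG^\top\|_F-\|PR\|_F\big|$, where the maximum is over all $k$-partitions. Then $\mathbb E[E]=O(\eta\|R\|_F)$.*

*Proof.* Put $F=\|R\|_F^2$, and assume $F>0$. For each nonempty $S\subseteq[n]$, define
$$w_S=\frac Fk+\sum_{i\in S}\|r_i\|^2,\qquad v_S=\frac1{\sqrt{|S|\,w_S}}\sum_{i\in S}r_i.$$
Let $\lambda=2\log k$. For every $g\in\mathbb R^d$ and every $S$, Cauchy–Schwarz gives
$$\langle g,v_S\rangle^2\le\frac1{w_S}\sum_{i\in S}\langle g,r_i\rangle^2\le\lambda+\frac kF\sum_{i=1}^n\big(\langle g,r_i\rangle^2-\lambda\|r_i\|^2\big)_+.$$
The right side does not depend on $S$. A standard normal variable $\gamma$ satisfies
$$\mathbb E(\gamma^2-\lambda)_+=\int_\lambda^\infty\Pr[\gamma^2>y]\,dy\le\int_\lambda^\infty e^{-y/2}\,dy=\frac2k.$$
Hence $\mathbb E\max_S\langle g,v_S\rangle^2\le2\log k+2$ for $g\sim\mathcal N(0,I_d)$. By Theorem 3.1, the variable $\zeta=\max_S\big|\|Gv_S\|-\|v_S\|\big|$ has expectation $O(\eta)$.

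For any $k$-partition,
$$\|PR\|_F^2=\sum_{S\in\mathcal P}w_S\|v_S\|^2,\qquad\|PRG^\top\|_F^2=\sum_{S\in\mathcal P}w_S\|Gv_S\|^2,\qquad\sum_{S\in\mathcal P}w_S\le2F.$$
The triangle inequality for the weighted $\ell_2$ norm now gives $E\le\zeta\sqrt{2F}$. ∎

*Proof of Lemma 4.1.* Since $\mathrm{cost}(R,\mathcal P)=\|R\|_F^2-\|PR\|_F^2$, the change in cost is at most
$$\big|\|RG^\top\|_F^2-\|R\|_F^2\big|+2E\,\|PR\|_F+E^2.$$
By Lemma 3.5 and Chebyshev's inequality, the first term is $O(\|R\|_F\|R\|_{\rm op}/\sqrt t)$ with probability at least $0.98$. This is within the claimed bound. By Lemma 4.2, $E=O(\eta\|R\|_F)$ with probability at least $0.98$. Finally, $\|PR\|_F\le\min\{\|R\|_F,\sqrt k\|R\|_{\rm op}\}$, because $P$ is an orthogonal projection of rank at most $k$. ∎

## 5 Lower Bounds on the Dimension

The main theorems follow from two hard instances.

**Lemma 5.1 (Arbitrary maps).** *For every $t\ge1$, there is a dataset of $O(t)$ points such that any $(k,\varepsilon)$-reduction of it to $\mathbb R^t$ has*
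$$\varepsilon=\Omega\big(\min\{\sqrt{k\log k},\sqrt t\}/t\big).$$

**Lemma 5.2 (Linear maps).** *For every $t\ge k$, there is a dataset such that any linear $(k,\varepsilon)$-reduction of it to $\mathbb R^t$ has $\varepsilon=\Omega(\sqrt{k\log k}/t)$.*

*Proof of Theorems 2.1 and 2.2 assuming Lemmas 5.1 and 5.2.* Theorem 2.4 gives $t_{\rm lin}=O(\varepsilon^{-2}\log k)$. If the other term of the minimum is smaller, then $k\le\varepsilon^{-2}\log k$, and so $\sqrt{k\log k}/\varepsilon\ge k$. We may then apply Theorem 2.3 with $m=\lceil C\sqrt{k\log k}/\varepsilon\rceil$ for a large constant $C$. This proves the upper bound.

Next consider a dataset of $k$ points. The partition into singletons forces $\Delta=0$. The partitions that merge one pair then force every squared distance to be preserved within $1\pm\varepsilon$. By Theorem 3.4,
$$t_{\rm lin}\ge t_{\rm all}=\Omega(\varepsilon^{-2}\log k)\qquad\text{when }k\ge\varepsilon^{-2.01}.\tag{4}$$
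Lemma 5.1 gives the lower bound of Theorem 2.2. It matches the upper bound when $k\log k\le\varepsilon^{-2}$. Together with (4), this proves Theorem 2.2.

It remains to bound $t=t_{\rm lin}$ from below when $k<\varepsilon^{-2.01}$. If $t\ge k$, Lemma 5.2 gives $t=\Omega(\sqrt{k\log k}/\varepsilon)$.

Otherwise put $t'=\max\{t,3\}\le k$. A $(k,\varepsilon)$-reduction to $\mathbb R^t$ is also a $(t',\varepsilon)$-reduction to $\mathbb R^{t'}$, so Lemma 5.2 gives $t'=\Omega(\varepsilon^{-2}\log t')$. Since $\log t'\ge1$, this implies $\log t'=\Omega(\log(1/\varepsilon))=\Omega(\log k)$. Therefore $t\ge t'/3=\Omega(\varepsilon^{-2}\log k)$. ∎

Both hard instances are *symmetric*, meaning that their points come in pairs $x,-x$. For a set $A$ of data points, let $-A$ be the set of their partners. Write $\mu(A)$ for the mean of $A$, and $\mu_\phi(A)$ for the mean of its images under a map $\phi$.

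**Lemma 5.3 (Swapping).** *Let $f$ be a $(k,\varepsilon)$-reduction of a symmetric dataset $X$, and put $\phi(x)=(f(x)-f(-x))/2$. Suppose $2r+1\le k$, and the $4r$ sets $\pm A_1,\pm B_1,\dots,\pm A_r,\pm B_r$ are disjoint and have $h$ points each. Then*
$$\sum_{\ell=1}^r\Big(\langle\mu(A_\ell),\mu(B_\ell)\rangle-\langle\mu_\phi(A_\ell),\mu_\phi(B_\ell)\rangle\Big)\le\frac{\varepsilon\|X\|_F^2}{2h}.$$

*Proof.* Let $\mathcal P^+$ have the clusters $A_\ell\cup B_\ell$ and $(-A_\ell)\cup(-B_\ell)$. Let $\mathcal P^-$ have the clusters $A_\ell\cup(-B_\ell)$ and $(-A_\ell)\cup B_\ell$. In both partitions, the remaining points form one more cluster.

Let $a,a',b,b'$ be the means of the $f$-images of $A_\ell,-A_\ell,B_\ell,-B_\ell$. By (1), index $\ell$ contributes
$$\frac h2\big(\|a+b\|^2+\|a'+b'\|^2-\|a+b'\|^2-\|a'+b\|^2\big)=h\langle a-a',b-b'\rangle$$
to $\mathrm{cost}(f(X),\mathcal P^-)-\mathrm{cost}(f(X),\mathcal P^+)$. This difference is therefore $4h\sum_\ell\langle\mu_\phi(A_\ell),\mu_\phi(B_\ell)\rangle$. The same formula holds for the identity map.

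The offset $\Delta$ cancels, and every cost on $X$ is at most $\|X\|_F^2$. Hence the two differences agree within $2\varepsilon\|X\|_F^2$. ∎

### 5.1 Proof of Lemma 5.1

We use two helper lemmas, proved in Section 5.3.

**Lemma 5.4.** *If $D\ge200t$, there is $\Sigma\in\{-1,1\}^{D\times D}$ such that every matrix $M$ of rank at most $t$ satisfies $|\Sigma_{ij}-M_{ij}|\ge1$ for at least a quarter of the entries.*

**Lemma 5.5.** *Let $L,a$ be positive integers, and let $w$ be a vector with at least $La$ coordinates of absolute value at least one. A uniformly random sign vector $s$ satisfies $\Pr[\langle s,w\rangle\ge L\sqrt a/2]\ge11^{-L}$.*

**The dataset.** Let $L$ be the largest positive integer for which $r=11^{L-1}$ satisfies $2r+1\le k$ and $rL\le t$. The value $L=1$ qualifies. By maximality, either $r>(k-1)/22$ or $rL>t/22$. Hence
$$rL=\Omega(\min\{k\log k,\ t\}).\tag{5}$$
Set
$$a=\Big\lceil\frac t{rL}\Big\rceil\le\frac{2t}{rL},\qquad b=8La,\qquad D=440\,rb.$$
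Then $3520t\le D\le7040t$. Take $\Sigma$ from Lemma 5.4, and let $y_i$ be its $i$-th row divided by $\sqrt D$. The dataset consists of the $4D$ unit vectors $\pm e_j$ and $\pm y_i$.

**Locating the errors.** Let $f$ be a $(k,\varepsilon)$-reduction to $\mathbb R^t$, and let $\phi$ be as in Lemma 5.3. Define
$$W_{ij}=\sqrt D\,\big(\langle y_i,e_j\rangle-\langle\phi(y_i),\phi(e_j)\rangle\big).$$
The matrix $W$ is $\Sigma$ minus a matrix of rank at most $t$. So at least a quarter of its entries are *large*, meaning $|W_{ij}|\ge1$.

Divide the columns into $440r$ blocks of size $b$. Call a row *rich* in a block if it has at least $b/8=La$ large entries there. At least $1/8$ of the row–block pairs are rich. Consequently, at least $1/16$ of the blocks have $D/16$ or more rich rows. Fix $r$ such blocks $J_1,\dots,J_r$.

**Choosing the half-clusters.** We process these blocks in order, using $b$ new rows for each. When we reach $J_\ell$, fewer than $rb=D/440$ rows have been used. At least $D/40$ unused rows are therefore rich in $J_\ell$.

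By Lemma 5.5 and averaging, there is a sign vector $s\in\{-1,1\}^{J_\ell}$ for which at least $11^{-L}D/40=b$ of these rows satisfy
$$\sum_{j\in J_\ell}s_jW_{ij}\ge\frac{L\sqrt a}2.$$
Let $B_\ell$ consist of the points $y_i$ for $b$ such rows, and let $A_\ell=\{s_je_j:j\in J_\ell\}$. Since $\phi$ is odd,
$$\begin{aligned}\langle\mu(A_\ell),\mu(B_\ell)\rangle-\langle\mu_\phi(A_\ell),\mu_\phi(B_\ell)\rangle&=\frac1{b^2\sqrt D}\sum_{y_i\in B_\ell}\sum_{j\in J_\ell}s_jW_{ij}\\&\ge\frac{L\sqrt a}{2b\sqrt D}=\frac1{16\sqrt{aD}}.\end{aligned}$$

The chosen sets and their negatives are disjoint. Lemma 5.3 with $h=b$ gives
$$\frac r{16\sqrt{aD}}\le\frac{4D\varepsilon}{2b}=880\,r\varepsilon.$$
Since $aD=O(t^2/(rL))$, we get $\varepsilon=\Omega(\sqrt{rL}/t)$. The lemma follows from (5). ∎

### 5.2 Proof of Lemma 5.2

The preceding argument needs blocks of size $\Omega(\log k)$ to reach the tail. Against linear maps, Gaussian vectors supply the tail for blocks of any size.

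**The dataset.** Put $r=\lfloor(k-1)/2\rfloor$, $b=\lceil t/r\rceil$ and $D=4rb$, so that $4t\le D\le8t$. For a standard normal variable $\gamma$, choose $\theta$ with $\Pr[|\gamma|\ge\theta]=1/(2r)$. Let
$$\alpha=\mathbb E[\gamma\mid\gamma\ge\theta]=\Omega(\sqrt{\log k}),\qquad\delta=\frac{\alpha}{4(8D+1)\sqrt{bD}}.$$

**Claim 5.6.** *There are a multiple $N$ of $2D$ and points $y_1,\dots,y_N\in\mathbb R^D$ with $\sum_i\|y_i\|^2\le2N$ such that the following holds. For all orthonormal $u_1,\dots,u_r$, there are disjoint sets $B_1,\dots,B_r$ of $h=N/(8r)$ of these points each, with $\|\mu(B_\ell)-\alpha u_\ell/\sqrt D\|\le\delta$.*

*Proof.* Take $y_i=g_i/\sqrt D$ for independent $g_i\sim\mathcal N(0,I_D)$. For a fixed orthonormal tuple, consider the disjoint regions
$$\mathcal E_\ell=\{g:\langle g,u_\ell\rangle\ge\theta\text{ and }|\langle g,u_j\rangle|<\theta\text{ for all }j\ne\ell\}.$$
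Each has Gaussian measure $\frac1{4r}(1-\frac1{2r})^{r-1}>\frac1{8r}$. By independence and symmetry, the conditional mean on $\mathcal E_\ell$ is $\alpha u_\ell$.

Let $B_\ell$ consist of the first $h$ points with $g_i\in\mathcal E_\ell$. By the law of large numbers, with probability tending to one as $N$ grows, these sets exist and their means are within $\delta/2$ of the targets. The bound on $\sum_i\|y_i\|^2$ also holds with probability tending to one.

The set of orthonormal tuples is compact. Apply this argument to a sufficiently fine finite net of tuples, and for any other tuple use the sets of a nearby member of the net. ∎

The dataset $X$ consists of the points $\pm y_i$, together with $h/b=N/(2D)$ copies of each of $e_j$ and $-e_j$ for every $j$. Thus $\|X\|_F^2\le5N$.

Let $\Pi$ be a linear $(k,\varepsilon)$-reduction of $X$ to $\mathbb R^t$. The dataset has mean zero, so the partition with one cluster gives
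$$\frac ND\|\Pi\|_F^2\le\|\Pi(X)\|_F^2\le(1+\varepsilon)\,5N.$$
In particular, $\|\Pi\|_{\rm op}^2\le8D$.

**Choosing the half-clusters.** Divide the coordinates into $4r$ blocks of size $b$. We choose sets $A_\ell$ and orthonormal vectors $u_\ell\in\ker\Pi$ for $\ell=1,\dots,r$, using a new block each time.

At step $\ell$, let $Q$ be the orthogonal projection onto the part of $\ker\Pi$ orthogonal to $u_1,\dots,u_{\ell-1}$. Then $\mathrm{tr}\,Q\ge D-t-r\ge D/2$. The used blocks contribute at most $rb=D/4$ to this trace. Hence some unused block $J$ has $\sum_{j\in J}Q_{jj}\ge b/4$.

By averaging, some signs $s_j$ satisfy $\|Q\sum_{j\in J}s_je_j\|^2\ge b/4$. Let $A_\ell$ consist of all copies of the vectors $s_je_j$ with $j\in J$, and put $u_\ell=Q\mu(A_\ell)/\|Q\mu(A_\ell)\|$. Then
$$|A_\ell|=h,\qquad\|\mu(A_\ell)\|\le1,\qquad\langle\mu(A_\ell),u_\ell\rangle\ge\frac1{2\sqrt b}.$$

Now take $B_1,\dots,B_r$ from Claim 5.6. Since $\Pi u_\ell=0$,
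$$\langle\mu(A_\ell),\mu(B_\ell)\rangle-\langle\Pi\mu(A_\ell),\Pi\mu(B_\ell)\rangle\ge\frac\alpha{2\sqrt{bD}}-\delta-8D\delta=\frac\alpha{4\sqrt{bD}}.$$
Lemma 5.3 bounds the sum of these $r$ terms by $5N\varepsilon/(2h)=20r\varepsilon$. As $\sqrt{bD}=D/(2\sqrt r)$, we obtain
$$\varepsilon\ge\frac{\alpha\sqrt r}{40D}=\Omega\left(\frac{\sqrt{k\log k}}t\right).$$
This proves the lemma. ∎

### 5.3 Helper Lemmas

*Proof of Lemma 5.4.* The entries of a matrix of rank at most $t$ are $D^2$ quadratic polynomials in the $2Dt\le D^2/100$ entries of its two factors. By Theorem 3.3, such matrices have at most $(1600e)^{D^2/100}<e^{D^2/10}$ sign patterns.

By Hoeffding's inequality, a uniformly random $\Sigma$ differs from a fixed pattern in fewer than $D^2/4$ entries with probability at most $e^{-D^2/8}$. So some $\Sigma$ differs from every pattern in at least $D^2/4$ entries. Whenever $\mathrm{sign}(M_{ij})\ne\Sigma_{ij}$, we have $|\Sigma_{ij}-M_{ij}|\ge1$. ∎

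*Proof of Lemma 5.5.* Divide all the coordinates into $L$ groups, each containing at least $a$ coordinates with $|w_j|\ge1$. The sum $T$ of $s_jw_j$ over one group is symmetric, with $\mathbb ET^2\ge a$ and $\mathbb ET^4\le3(\mathbb ET^2)^2$.

The Paley–Zygmund inequality gives $\Pr[T^2\ge\mathbb ET^2/4]\ge3/16$. By symmetry, $\Pr[T\ge\sqrt a/2]\ge3/32>1/11$. The groups are independent, so this holds for all of them with probability at least $11^{-L}$. ∎

## 6 Projections to Constant Dimension

We now prove Theorem 2.5. The upper bound is the argument of [CHHVW23] with $t$ directions in place of one.

*Proof of the upper bound.* Write $X=Z+R$ as in the proof of Theorem 2.4, and let $\mathrm{opt}=\mathrm{opt}(X)$. For $v\neq0$ and $\lambda<1$, the chi-square lower tail gives $\Pr[\|Gv\|^2\le\lambda\|v\|^2]\le(e\lambda)^{t/2}$. Take $\lambda=e^{-1}(20k^2)^{-2/t}$.

With probability at least $0.9$, every squared distance between rows of $Z$ keeps at least a $\lambda$ fraction of its value, and $\|RG^\top\|_F^2\le20\,\mathrm{opt}$. The second event implies $\mathrm{opt}(XG^\top)\le20\,\mathrm{opt}$. If $\mathcal P$ is $\rho$-approximate for $XG^\top$, then (1) gives
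$$\begin{aligned}\sqrt{\mathrm{cost}(X,\mathcal P)}&\le\sqrt{\mathrm{opt}}+\lambda^{-1/2}\sqrt{\mathrm{cost}(ZG^\top,\mathcal P)}\\&\le\sqrt{\mathrm{opt}}+\lambda^{-1/2}(\sqrt\rho+1)\sqrt{20\,\mathrm{opt}}.\end{aligned}$$
The loss is therefore $O(1/\lambda)=O(k^{4/t})$. ∎

*Proof of the lower bound.* Constants here may depend on $t$. We place $k$ base points in $\mathbb R^{t+1}$ whose differences come close to every direction, and hence to the kernel of every linear map to $\mathbb R^t$.

For an integer $q$, take two families of points:

- the points of $q^{-1}\mathbb Z^{t+1}$ on the boundary of $[-1,1]^{t+1}$;
- the points $-w/q^2$, where $w\in\{0,\dots,q-1\}^{t+1}$ has at least one zero coordinate.

There are $O(q^t)$ of them. Choose $q=\Theta(k^{1/t})$ so that there are at most $k$, and add arbitrary points to reach $k$. Move each point by at most $q^{-2}$ so that any $t+1$ disjoint pairs have linearly independent differences.

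Let $\|v\|_\infty=1$. Rounding its coordinates down to multiples of $q^{-2}$ gives the difference of an unperturbed point from each family. Thus, for large $k$, there are base points $p,p'$ with
$$\|p-p'-v\|=O(q^{-2}),\qquad\|p-p'\|\ge1/2.\tag{6}$$

By linear independence and compactness, there is $\kappa>0$ such that no linear map with $\|\Pi\|_F=1$ brings each of $t+1$ disjoint pairs within distance $\kappa$. Delete a maximal family of disjoint pairs whose images are this close. At least $k-2t$ base points remain, and their images are more than $\kappa$ apart.

The dataset $X$ replaces each base point $p$ by the cloud $\{p\pm\delta e_j:j\in[t+1]\}$. Choose $0<\delta<\kappa/2$ so small that $k\delta^2\le q^{-4}$ and $(\kappa-2\delta)^2/2>2k\delta^2$. Then $\mathrm{opt}(X)=O(k\delta^2)$.

The zero map makes every partition optimal, so its loss is $\Omega(q^4)$. Scale any other linear map so that $\|\Pi\|_F=1$. Each projected cloud then costs $2\delta^2$ as a cluster, so $\mathrm{opt}(\Pi(X))\le2k\delta^2$.

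By the choice of $\delta$, no cluster of an optimal partition of $\Pi(X)$ meets two of the $k-2t$ separated clouds. At most $2t$ of those clouds can therefore be split, and
$$\mathrm{opt}(\Pi(X))\ge2(k-4t)\delta^2=\Omega(\mathrm{opt}(X)).$$

Apply (6) to a vector $v\in\ker\Pi$. Let $\mathcal P$ merge the clouds of $p$ and $p'$, keeping every other cloud as its own cluster. Then $\mathrm{cost}(X,\mathcal P)=\Omega(1)$, whereas $\mathrm{cost}(\Pi(X),\mathcal P)=O(q^{-4})$. The loss is at least
$$\frac{\mathrm{cost}(X,\mathcal P)}{\mathrm{cost}(\Pi(X),\mathcal P)}\cdot\frac{\mathrm{opt}(\Pi(X))}{\mathrm{opt}(X)}=\Omega(q^4)=\Omega(k^{4/t}).$$
This proves the theorem. ∎

## 7 Conclusion and Limitations

We have determined, up to a constant factor, the dimension a linear map needs to preserve all $k$-means costs. At high accuracy, neither principal components nor random directions are optimal alone. Their combination is optimal, and nonlinear maps cannot improve on it.

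For nonlinear maps, a gap of $O(\log(1/\varepsilon))$ remains when $k\log k>\varepsilon^{-2}$ and $k<\varepsilon^{-2.01}$. Our proofs rely on the identities in (1), so they do not settle the dimension for $k$-median. Theorem 2.5 answers the question of [CHHVW23] about constant dimension only for linear maps with the guarantee of their projection lemma. We do not resolve their other question, on the best approximation ratio achievable in time $O(nd+n\log n)$. We have not optimized constants or run experiments.
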